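\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,url,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\bh}{\hat{\mathbf{x}}}

\newcommand{\sh}{\sigma_{\bh}}
\newcommand{\su}{\sigma_{\bu}}
\newcommand{\sv}{\sigma_{\bv}}
\newcommand{\sr}{\sigma_{\br}}
\newcommand{\sx}{\sigma_{\bx}}
\newcommand{\sy}{\sigma_{\by}}

\begin{document}
\title{A short proof of Blackburn's decoding formula for channels with gain and offset mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
S.R. Blackburn found the maximum likelihood decoder for the Gaussian channel of Immink and Weber, which has an unknown positive gain and an unknown offset. Here the likelihood of a codeword is the supremum of the noise density over all gains and offsets. This paper proves his formula by completing one square, as in classical linear regression. It also replaces the separating hyperplanes behind his bound on the word error probability by one use of the triangle inequality.
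\end{abstract}

\section{Introduction}

We first fix notation, following Blackburn~\cite{Blackburn16}. Vectors belong to $\bR^n$, where $n\geq 3$. The all-one vector is denoted by $\bo$, and its multiples are called \emph{constant}. The mean, the unnormalised standard deviation and the \emph{Pearson correlation coefficient} are
\begin{gather*}
\overline{\bu}=\frac1n\sum_{i=1}^n u_i,\qquad
\su=\sqrt{\sum_{i=1}^n(u_i-\overline{\bu})^2},\\
\rho_{\bu,\bv}=\frac{\sum_{i=1}^n(u_i-\overline{\bu})(v_i-\overline{\bv})}{\su\sv}.
\end{gather*}
To avoid exceptional cases, we put $\rho_{\bu,\bv}=0$ if $\bu$ or $\bv$ is constant.

A \emph{code} is a finite non-empty set $C$ of non-constant vectors. In the channel of Immink and Weber~\cite{ImminkWeber14}, a codeword $\bx\in C$ is received as
\[
\br=a(\bx+\bnu)+b\bo.
\]
The receiver knows neither the \emph{gain} $a>0$ nor the \emph{offset} $b\in\bR$. The noise $\bnu$ has the Gaussian density
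\[
f(\bnu)=(2\pi\sigma^2)^{-n/2}\exp\bigl(-\|\bnu\|^2/(2\sigma^2)\bigr),
\]
where $\sigma>0$ and $\|\cdot\|$ is the Euclidean norm. In the application to flash memory, $\bnu$ is the error made when a block of cells is charged, while $a$ and $b$ describe the later leakage of charge.

As in~\cite{Blackburn16}, a \emph{maximum likelihood decoder} is one that returns a codeword $\bh$ maximising
\begin{equation}
\label{eqn:likelihood}
L(\bh\mid\br)=\sup_{a>0,\;b\in\bR} f\bigl((\br-b\bo)/a-\bh\bigr).
\end{equation}
(The supremum is written as a maximum in~\cite{Blackburn16}, but it need not be attained. Section~\ref{sec:comments} says more about this definition.) The main theorem of~\cite{Blackburn16} describes this decoder explicitly in terms of $\sh$ and $\rho_{\br,\bh}$. Its proof is geometric, and passes through the distance from a point to a half-plane and the distance from a point to a ray. A second theorem there bounds the word error probability in terms of a minimum distance. Decoding criteria for bounded mismatch were later studied by Weber and Immink~\cite{WeberImmink18} and by Bu and Weber~\cite{BuWeber19}.

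In this paper we read off the main theorem from a single identity, with no auxiliary lemma. The algebra is classical: it is the computation of the residual variance of a regression line, for which see Yule~\cite{Yule97} or the short account by Back~\cite{Back}. Regression has also been used to estimate gain and offset, by Immink and Cai~\cite{ImminkCai18}. Our point is that this computation, kept as a sum of squares, deals with the constraint $a>0$ as well, and so gives the whole theorem. We also shorten the proof of the error bound, by recognising Blackburn's distance between codewords as the squared distance from the origin to a line segment. Both theorems are Blackburn's; this paper contributes only to their proofs.

Section~\ref{sec:preliminaries} rewrites the definitions above using inner products. Section~\ref{sec:MLD} proves the main theorem, and Section~\ref{sec:distance} proves the error bound. Section~\ref{sec:comparison} compares the arguments with the original ones, and Section~\ref{sec:comments} contains two remarks on the model.

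\section{Preliminaries}
\label{sec:preliminaries}

Write $\langle\cdot,\cdot\rangle$ for the dot product, and put $\zeta(\bu)=\bu-\overline{\bu}\bo$. The definitions of $\su$ and $\rho_{\bu,\bv}$ say that
\begin{equation}
\label{eqn:definitions}
\|\zeta(\bu)\|=\su\quad\text{and}\quad
\langle\zeta(\bu),\zeta(\bv)\rangle=\rho_{\bu,\bv}\,\su\sv.
\end{equation}
The linear map $\zeta$ is the orthogonal projection onto $\bo^\perp$, so
\begin{equation}
\label{eqn:pythagoras}
\|\bu\|^2=n\overline{\bu}^2+\|\zeta(\bu)\|^2.
\end{equation}

\section{Maximum likelihood decoding}
\label{sec:MLD}

The last sentence of the following theorem is~\cite[Theorem~1]{Blackburn16}.

\begin{theorem}
\label{thm:MLD}
For $\br,\bh\in\bR^n$, let
\[
\ell_{\br}(\bh)=\begin{cases}
\sh^2(1-\rho_{\br,\bh}^2)&\text{if }\rho_{\br,\bh}>0,\\
\sh^2&\text{if }\rho_{\br,\bh}\leq 0.
\end{cases}
\]
Then
\begin{equation}
\label{eqn:least_noise}
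\inf_{a>0,\;b\in\bR}\|(\br-b\bo)/a-\bh\|^2=\ell_{\br}(\bh).
\end{equation}
Consequently, the codewords that maximise the likelihood~\eqref{eqn:likelihood} are exactly those that minimise $\ell_{\br}$.
\end{theorem}

\begin{proof}
Put $\rho=\rho_{\br,\bh}$ and $\bnu=(\br-b\bo)/a-\bh$. By~\eqref{eqn:pythagoras} and~\eqref{eqn:definitions},
\begin{align}
\|\bnu\|^2&=n\overline{\bnu}^2+\|\zeta(\br)/a-\zeta(\bh)\|^2\nonumber\\
&=n\overline{\bnu}^2+\sr^2/a^2-2\rho\,\sr\sh/a+\sh^2\nonumber\\
&=n\overline{\bnu}^2+(\sr/a-\rho\,\sh)^2+\sh^2(1-\rho^2).
\label{eqn:squares}
\end{align}
Only the first term of~\eqref{eqn:squares} involves $b$, and it vanishes at $b=\overline{\br}-a\overline{\bh}$. If $\rho>0$, the second term vanishes at $a=\sr/(\rho\,\sh)>0$. If $\rho\leq 0$, the second term is at least $\rho^2\sh^2$, and tends to this value as $a\to\infty$. This proves~\eqref{eqn:least_noise}. The last assertion follows because $f(\bnu)$ is a continuous, strictly decreasing function of $\|\bnu\|^2$.
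\end{proof}

\section{The distance between codewords}
\label{sec:distance}

Blackburn's (squared) distance between non-constant vectors $\bx$ and $\by$ is
\[
\delta'(\bx,\by)=\begin{cases}
\sx^2\sy^2(1-\rho_{\bx,\by}^2)/\sigma_{\bx+\by}^2&\text{if }\rho_{\bx,\by}>-\min\{\sx/\sy,\sy/\sx\},\\
\min\{\sx^2,\sy^2\}&\text{otherwise.}
\end{cases}
\]
The next lemma shows that both cases describe one quantity: the squared distance from the origin to the segment joining $\zeta(\bx)$ and $-\zeta(\by)$.

\begin{lemma}
\label{lem:segment}
If $\bx$ and $\by$ are non-constant, then
\[
\delta'(\bx,\by)=\min_{0\leq\lambda\leq 1}\|(1-\lambda)\zeta(\bx)-\lambda\zeta(\by)\|^2.
\]
\end{lemma}

\begin{proof}
Put $\rho=\rho_{\bx,\by}$ and
\begin{align*}
p&=\langle\zeta(\bx),\zeta(\bx+\by)\rangle=\sx(\sx+\rho\,\sy),\\
q&=\langle\zeta(\by),\zeta(\bx+\by)\rangle=\sy(\sy+\rho\,\sx).
\end{align*}
Then $p+q=\sigma_{\bx+\by}^2$, and the function being minimised is
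\[
g(\lambda)=\|\zeta(\bx)-\lambda\zeta(\bx+\by)\|^2=\sx^2-2p\lambda+(p+q)\lambda^2.
\]
The first case in the definition of $\delta'$ occurs exactly when $p,q>0$. The minimum is then at $\lambda=p/(p+q)$, and equals
\begin{equation}
\label{eqn:vertex}
\sx^2-\frac{p^2}{p+q}
=\sx^2\,\frac{p+q-(\sx+\rho\,\sy)^2}{p+q}
=\frac{\sx^2\sy^2(1-\rho^2)}{\sigma_{\bx+\by}^2}.
\end{equation}
Otherwise $g'(0)=-2p\geq0$ or $g'(1)=2q\leq 0$. Being convex, $g$ is then monotone on $[0,1]$, so its minimum is the smaller of $g(0)=\sx^2$ and $g(1)=\sy^2$.
\end{proof}

\begin{lemma}
\label{lem:minimax}
If $\bx$ and $\by$ are non-constant, then
\[
\max\{\ell_{\br}(\bx),\ell_{\br}(\by)\}\geq\delta'(\bx,\by)
\]
for every $\br\in\bR^n$. Equality holds for some non-constant $\br$.
\end{lemma}

\begin{proof}
Suppose that $\br=a(\bx+\bnu)+b\bo=a'(\by+\bnu')+b'\bo$ with $a,a'>0$. Apply $\zeta$ and divide by $a+a'$. With $\lambda=a'/(a+a')$, this gives
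\[
(1-\lambda)\zeta(\bx)-\lambda\zeta(\by)=\lambda\zeta(\bnu')-(1-\lambda)\zeta(\bnu).
\]
The left side has norm at least $\sqrt{\delta'(\bx,\by)}$, by Lemma~\ref{lem:segment}. The right side has norm at most $\max\{\|\bnu\|,\|\bnu'\|\}$, by the triangle inequality and~\eqref{eqn:pythagoras}. Taking infima over $(a,b)$ and $(a',b')$ separately, and using~\eqref{eqn:least_noise}, proves the inequality.

For equality, keep the notation $p,q$ from the previous proof. If $p,q>0$, take $\br=\bx+\by$. Then $\rho_{\br,\bx}\,\sx=p/\sqrt{p+q}>0$, so $\ell_{\br}(\bx)=\delta'(\bx,\by)$ by~\eqref{eqn:vertex}. By symmetry $\ell_{\br}(\by)$ has the same value. Otherwise, assume by symmetry that $\sx\leq\sy$, and take $\br=\by$. Then $\ell_{\br}(\by)=0$ and $\ell_{\br}(\bx)\leq\sx^2=\delta'(\bx,\by)$.
\end{proof}

Lemma~\ref{lem:minimax} is a restatement of~\cite[Lemma~3]{Blackburn16}, and the two extremal choices of $\br$ come from there. Indeed, the proof of Theorem~\ref{thm:MLD} shows that $\ell_{\br}(\bx)<d$ exactly when the ray $\{\zeta(\br)/a:a>0\}$ meets the open ball of radius $\sqrt d$ about $\zeta(\bx)$. Only the inequality is needed for the error bound, which is~\cite[Theorem~4]{Blackburn16}.

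\begin{theorem}
\label{thm:error}
Let $C$ be a code with at least two codewords, and let $\delta'$ be the least value of $\delta'(\bx,\by)$ over distinct $\bx,\by\in C$. For every transmitted codeword, gain and offset, a maximum likelihood decoder errs with probability at most
\[
\Pr\bigl(\chi^2(n-1)\geq\delta'/\sigma^2\bigr),
\]
where $\chi^2(n-1)$ is a chi-squared variable with $n-1$ degrees of freedom.
\end{theorem}

\begin{proof}
Let $\bx$ be sent. Since
\[
\br=a(\bx+\bnu)+b\bo=a(\bx+\zeta(\bnu))+(b+a\overline{\bnu})\bo,
\]
equation~\eqref{eqn:least_noise} gives $\ell_{\br}(\bx)\leq\|\zeta(\bnu)\|^2$. If the decoder returns $\by\neq\bx$, then $\ell_{\br}(\by)\leq\ell_{\br}(\bx)$, and Lemma~\ref{lem:minimax} gives $\|\zeta(\bnu)\|^2\geq\ell_{\br}(\bx)\geq\delta'$. In an orthonormal basis of $\bo^\perp$, the $n-1$ coordinates of $\zeta(\bnu)/\sigma$ are independent standard normal variables. So $\|\zeta(\bnu)\|^2/\sigma^2$ is distributed as $\chi^2(n-1)$.
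\end{proof}

\section{Comparing the proofs}
\label{sec:comparison}

We compare with~\cite{Blackburn16}, which contains the simplest earlier proof of Theorem~\ref{thm:MLD} that we know. The papers~\cite{BuWeber19,WeberImmink18} address problems with further constraints on the mismatch, and we have not made a line-by-line comparison with them.

Both proofs of Theorem~\ref{thm:MLD} use the fact that maximising a Gaussian density amounts to minimising a sum of squares. In~\cite{Blackburn16}, the infimum is interpreted as the squared distance from $\bh$ to a half-plane. Two opposite inequalities show that this equals the squared distance from $\zeta(\bh)$ to a ray. The latter is found by locating the foot of a perpendicular, using trigonometry, and converting an angle into a correlation coefficient. Identity~\eqref{eqn:squares} replaces all of these steps. It gives the lower bound and its sharpness together, and it displays the optimal gain and offset when $\rho_{\br,\bh}>0$. The original proof is already elementary, so the saving lies in length and in the number of objects introduced.

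The saving is larger for Theorem~\ref{thm:error}. The proof of~\cite[Lemma~3]{Blackburn16} constructs a different hyperplane for each case in the definition of $\delta'$, and checks that it separates two balls. Here the cases arise from minimising one quadratic on $[0,1]$, after which a single triangle inequality covers both. Exchanging a separating hyperplane for a nearest point of a convex hull is a familiar form of duality, used for instance for support vector machines~\cite{BennettBredensteiner00}. The final reduction to a chi-squared variable is Blackburn's.

\section{Comments}
\label{sec:comments}

\subsection{Which likelihood is maximised?}
Definition~\eqref{eqn:likelihood} uses the density of the noise, as in~\cite{Blackburn16}. For fixed $a$ and $b$, the density of the received vector is instead $a^{-n}f((\br-b\bo)/a-\bh)$. Maximising this is a different problem, to which Theorems~\ref{thm:MLD} and~\ref{thm:error} do not refer. For non-constant $\br$, putting $s=\sr/a$ in~\eqref{eqn:squares} shows that it amounts to choosing $\bh$ to maximise
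\[
\max_{s>0}\left(n\log s-\frac{s^2-2s\rho_{\br,\bh}\,\sh+\sh^2}{2\sigma^2}\right).
\]
For fixed $\sh>0$ this quantity increases strictly with $\rho_{\br,\bh}$, whereas $\ell_{\br}(\bh)$ takes the same value for all $\rho_{\br,\bh}\leq0$.

\subsection{A bounded gain}
Suppose that the gain is known to lie in $[a_1,a_2]$, where $0<a_1\leq a_2$, and that the offset is still unrestricted. By~\eqref{eqn:squares}, the least value of $\|\bnu\|^2$ is then $\sh^2(1-\rho_{\br,\bh}^2)$ plus the squared distance from the number $\rho_{\br,\bh}\,\sh$ to the interval $[\sr/a_2,\sr/a_1]$. We include this to illustrate the identity and claim no novelty for it; see~\cite{BuWeber19,WeberImmink18} for bounded mismatch.

\end{document}
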